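\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}
\newtheorem{myCor}[myDefn]{Corollary}
\theoremstyle{definition}
\newtheorem{myRem}[myDefn]{Remark}
\setlist[enumerate]{label={\rm (\roman*)}}

\def\eps{\varepsilon}
\def\nn{\mathrm{n}}
\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\DD{\mathrm{D}}
\def\Ae{\mathrm{Ae}}
\def\ee{\mathrm{e}}
\def\cH{\mathcal{H}}
\def\cZ{\mathcal{Z}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\def\prox{\mathrm{prox}}
\def\sg{\mathrm{sg}}
\def\loc{\mathrm{loc}}
\def\one{\mathbf{1}}
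\newcommand{\dual}[2]{\left\langle #1 , #2 \right\rangle}

\title{Local controllability and bang-bang principle for the Tresca friction threshold on a flat face of a three-dimensional elastic body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the control of a three-dimensional linear elastic body by the threshold of the Tresca friction law, which ranges between two given bounds. Friction acts on a flat face, near which the material is homogeneous and isotropic. Either the contact is bilateral, or the normal stress is prescribed and Poisson's ratio is nonzero. We prove that finitely many independent linear measurements, with analytic influence functions on the face, can be steered exactly and in every direction around any threshold that is not bang-bang on its slip zone. Nothing is assumed on the stick-slip geometry or on the differentiability of the solution. It follows that every attainable value of such measurements is attained by a bang-bang threshold. Moreover, for a class of costs that contains these measurements and the tracking costs observed away from the face, every local minimizer is bang-bang on its slip zone, unless the cost is stationary with respect to all tangential forces. This last theorem is false when the normal stress is prescribed and Poisson's ratio is zero. The proof shows that oscillating thresholds create a force transverse to the slip, and uses a unique continuation property from measurable sets for the elastic half-space.
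\end{abstract}

\section{Introduction}

\paragraph{General context and motivation}
In the \textit{Tresca friction law}, a boundary point of an elastic body sticks while the shear stress stays below a threshold $g$, and it slides against a force of intensity $g$ (see, e.g.,~\cite{DL}). Coating or texturing a surface changes its friction, and interfaces with a tailored response are now manufactured (see, e.g.,~\cite{ADDS}). It is thus natural to take $g$ as a control, subject to bounds $g_-\leq g\leq g_+$. A basic question is then whether the intermediate values are of any use. If they are not, the optimal thresholds are \textit{bang-bang}, and two kinds of surface are enough to build them.

The mathematical literature on the control of friction deals mostly with existence, optimality systems and sensitivity analysis (see, e.g.,~\cite{ACF,SOK}). In~\cite{BCJ}, Bourdin, Caubet and Jacob de Cordemoy take the threshold as the control, characterize the derivative $u'$ of the displacement $u$ under assumptions on the solution, and compute a bang-bang optimal control in a two-dimensional example. Their linearized problem shows why the question is difficult in dimension three. On the slip zone, with $\lambda:=u_\tau/|u_\tau|$ and $\lambda^\perp:=(-\lambda_2,\lambda_1)$, it reads
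\begin{equation}\label{linearized}
\sigma_\tau(u')=-g'\lambda-\frac{g}{|u_\tau|}\,(u'_\tau\cdot\lambda^\perp)\,\lambda^\perp .
\end{equation}
A variation $g'$ of the threshold pushes only along the slip. Where the bounds are inactive, first-order optimality therefore cancels only one of the two tangential components of the adjoint state, which is too little for a unique continuation argument. Second-order conditions are not readily available either. An optimal threshold is a priori only measurable, and even first-order differentiability is delicate for such variational inequalities (see~\cite{CW}).

\paragraph{Objective and methodology}
We consider the Tresca friction problem
\begin{equation}\tag{TP\ensuremath{_g}}\label{TP}\arraycolsep=2pt
\left\{
\begin{array}{rcll}
-\mathrm{div}(\Ae(u)) & = & f & \text{ in } \Omega,\\
u & = & 0 & \text{ on } \Gamma_{\mathrm D},\\
\Ae(u)\nn & = & h\nn & \text{ on } \Gamma_{\mathrm N}\setminus\Sigma,\\
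|\sigma_\tau(u)|\leq g \text{ and } u_\tau\cdot\sigma_\tau(u)+g|u_\tau| & = & 0 & \text{ on } \Sigma,
\end{array}
\right.
\end{equation}
where $\Omega\subset\R^3$ is a Lipschitz domain and $\Sigma\subset\Gamma_{\mathrm N}$ is a connected flat face. Near $\Sigma$ the material is homogeneous and isotropic, with Poisson's ratio $\nu$. Elsewhere it is arbitrary. On $\Sigma$ we add either a prescribed normal stress, as in~\cite{BCJ}, or a bilateral contact condition, and we attach a constant $\kappa$ to each model:
$$
\text{(N)}\quad \sigma_\nn(u)=h,\quad \kappa:=\nu;
\qquad\qquad
\text{(B)}\quad u_\nn=0,\quad \kappa:=\frac{1}{4(1-\nu)} .
$$
The solution is denoted by $u(g)$. The precise assumptions are given in Section~\ref{secmain}.

Our starting point is that the direction missing from~\eqref{linearized} can be recovered at second order. Let the threshold oscillate with a small wavelength $\eps$, in stripes oblique to the slip. If $\kappa\neq0$, the slip direction oscillates in phase with the threshold, with an amplitude of order $\eps$. The product of the two oscillations has a nonzero mean, which is a force of order $\eps$ along $\lambda^\perp$. Its sign is set by the orientation of the stripes. In this way the scalar control $g$ imitates any small tangential force on a set where the body slips and the bounds are inactive. A unique continuation theorem shows that such forces steer the measurements, and Brouwer's theorem absorbs the errors.

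\paragraph{Main result}
A \textit{sensor} is a linear measurement of the displacement whose influence function on $\Sigma$, computed in the frictionless body, is real analytic (Definition~\ref{defsensor}). Examples are the mean slip, the work of gravity, and any average of the displacement or of the stress away from $\Sigma$. Assume that $\kappa\neq0$, and that $g_-<g_0<g_+$ on a subset of positive measure of the slip zone of $u(g_0)$. Theorem~\ref{main} states that the readings of any finite family of independent sensors cover a full neighborhood of their value at $g_0$, when $g$ ranges over the admissible thresholds in an arbitrarily small $\LL^\infty$-neighborhood of $g_0$.

\paragraph{Application to optimal control}
Still for $\kappa\neq0$, we deduce two bang-bang theorems.
\begin{enumerate}
\item The readings of finitely many sensors under any admissible threshold are reproduced exactly by a bang-bang threshold (Theorem~\ref{lasalle}).
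\item Let $g_0$ be a local minimizer of $g\mapsto J(u(g))$. Assume that the gradient of $J$ at $u(g_0)$ is a nontrivial sensor, and that the remainder is bounded above by a compact quadratic form. Then $g_0$ is bang-bang on its slip zone (Theorem~\ref{bangbang}).
\end{enumerate}
On the stick zone, the threshold can be raised to $g_+$ without changing the displacement. The second theorem applies to linear costs given by a sensor and to tracking costs observed away from $\Sigma$. It also gives the bang-bang property of global minimizers for tracking on the whole body, with a generic $\LL^2$ target (Corollary~\ref{costs}). For $\kappa=0$ it is false (Theorem~\ref{sharp}). Curved friction surfaces are not treated, nor are integral constraints or penalties on $g$. In particular the cost considered in~\cite{BCJ} is of another kind (Remark~\ref{energy}).

\paragraph{Novelty and related works}
To our knowledge, no bang-bang theorem was available for friction in elasticity. The closest results concern scalar equations. Mazari and Privat~\cite{MP} prove the bang-bang property for Robin coefficients and monotone criteria by means of high-frequency perturbations, following~\cite{MNP}, and two-scale expansions serve the same purpose in~\cite{MAZ}. There the second variation has a sign thanks to the maximum principle. Here there is no maximum principle and the state equation is nonsmooth. Our argument uses instead that the second-order term takes both signs. It is an analogue of the Goh condition and of the second-order open mapping theorems for ordinary differential equations (see~\cite{GOH} and~\cite[Chapter~20]{AS}). Theorem~\ref{lasalle} has the form of LaSalle's principle for linear systems~\cite{HL}. The use of smooth approximations to prove the openness of a Lipschitz map is Warga's idea~\cite{WAR}. A transverse effect of oblique stripes is well known for viscous flows over patterned walls~\cite{BV}.

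Unique continuation from measurable sets is proved for the fractional Laplacian in~\cite{FF,GRSU}, and strong unique continuation for fractional Lam\'e operators with regular potentials in~\cite{BS}. We need it for a system with a merely bounded potential and an unknown analytic remainder. Our proof subtracts Taylor polynomials from the kernel, as in~\cite{SAW}, and uses a convexified weight, as in~\cite{KT}.

\paragraph{Organization of the paper}
Section~\ref{secmain} sets the framework and establishes the local controllability theorem. Section~\ref{secapp} derives the bang-bang theorems, shows the role of Poisson's ratio and gives an example. Appendix~\ref{app} collects classical facts on the elastic half-space.

\section{Main result}\label{secmain}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz open set. Its boundary is the disjoint union of two measurable sets $\Gamma_{\mathrm D}$ and $\Gamma_{\mathrm N}$, the first of which has positive measure. The stiffness tensor $\mathrm A$ is bounded and measurable, has the usual symmetries, and is uniformly positive definite on symmetric matrices. We write $\ee(w)$ for the symmetric gradient. The following assumptions hold throughout.
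\begin{itemize}
\item[(H1)] The set $\Sigma\subset\Gamma_{\mathrm N}$ is a nonempty bounded connected Lipschitz open subset of the plane $\{x_3=0\}$, identified with $\R^2$. There is an open set $\cO\subset\R^3$ with $\cO\cap\{x_3=0\}=\Sigma$ and $\cO\cap\Omega=\cO\cap\{x_3>0\}$. In $\cO\cap\Omega$ the tensor $\mathrm A$ is constant and isotropic, with shear modulus $\mu>0$ and Poisson's ratio $\nu\in(-1,1/2)$.
\item[(H2)] One has $f\in\LL^2(\Omega,\R^3)$, $h\in\LL^2(\Gamma_{\mathrm N})$ with $h|_\Sigma\in\HH^{1/2}_\loc(\Sigma)$, and $g_\pm\in\LL^\infty(\Sigma)$ with $0\leq g_-\leq g_+$.
\end{itemize}
The set of admissible thresholds is $\cU:=\{g\in\LL^\infty(\Sigma)\mid g_-\leq g\leq g_+\}$. It is sequentially compact for the weak-$*$ topology.

Let $\cH$ be the space of all $w\in\HH^1(\Omega,\R^3)$ that vanish on $\Gamma_{\mathrm D}$ and, in model (B), satisfy $w_\nn=0$ on $\Sigma$. It is a Hilbert space for $\dual{v}{w}:=\int_\Omega\Ae(v):\ee(w)$, with norm $\|\cdot\|$. From now on $w_\tau$ denotes the trace of $(w_1,w_2)$ \emph{on $\Sigma$}. The map $w\mapsto w_\tau$ is continuous into $\LL^4(\Sigma,\R^2)$ and compact into $\LL^2(\Sigma,\R^2)$. Define $F\in\cH$ and $\cG:\LL^2(\Sigma,\R^2)\to\cH$ by
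$$
\dual{F}{w}=\int_\Omega f\cdot w+\int_{\Gamma_{\mathrm N}}hw_\nn,\qquad \dual{\cG\theta}{w}=\int_\Sigma\theta\cdot w_\tau,\qquad\forall w\in\cH .
$$
The operator $\cG$ is compact and injective. The closure of its range is
$$
\cZ:=\{w\in\cH\mid w_\tau=0\}^\perp,
$$
the space of displacements caused by tangential forces on $\Sigma$. For $z\in\cZ$, the shear stress $\sigma_\tau(z)\in\HH^{-1/2}_\loc(\Sigma,\R^2)$ is the functional $w_\tau\mapsto\dual{z}{w}$, defined on the traces with compact support in $\Sigma$. In particular $\sigma_\tau(\cG\theta)=\theta$. Finally $\DD_r\subset\R^2$ is the open disk of radius $r$ centered at the origin.

\subsection{The Tresca friction problem and its local structure}

For $g\in\cU$ let $\Phi_g(w):=\int_\Sigma g|w_\tau|$. For $X\in\cH$, we denote by $\prox_{\Phi_g}(X)$ the minimizer of $\Phi_g+\frac12\|\cdot-X\|^2$. It depends on $X$ in a $1$-Lipschitz way. The weak solution to~\eqref{TP} is $u(g):=\prox_{\Phi_g}(F)$.

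Call \textit{direction field} of $v\in\cH$ any measurable $\lambda:\Sigma\to\R^2$ with $|\lambda|\leq1$ and $\lambda\cdot v_\tau=|v_\tau|$. The usual description of the subdifferential of $\Phi_g$ gives
\begin{equation}\label{state}
v=\prox_{\Phi_g}(X)\iff v=X-\cG(g\lambda)\ \text{ for some direction field $\lambda$ of $v$.}
\end{equation}
In particular $u(g)\in F+\cZ$.

\begin{myProp}\label{basic}
For all $g,\tilde g\in\cU$ one has
\begin{equation}\label{monot}
\|u(g)-u(\tilde g)\|^2\leq\int_\Sigma(\tilde g-g)\big(|u(g)_\tau|-|u(\tilde g)_\tau|\big).
\end{equation}
The map $u:\cU\to\cH$ is sequentially continuous from the weak-$*$ topology to the strong one. Replacing $g$ by $g_+$ on $\{u(g)_\tau=0\}$ does not change $u(g)$.
\end{myProp}

\begin{proof}
Adding the two variational inequalities gives~\eqref{monot}. Since $\|u(g)\|\leq\|F\|$, the traces $u(g)_\tau$ stay in a compact subset of $\LL^2$, and the continuity follows. For the last assertion, the right-hand side of~\eqref{monot} is nonpositive.
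\end{proof}

Near $\Sigma$ the body behaves like a half-space. We write $\cC\theta$ for the displacement of the half-space under a tangential force $\theta$ (Proposition~\ref{half}). Its tangential trace is $G*\theta$, where
\begin{equation}\label{kernel}
G(x)=\frac{1}{2\pi\mu}\left(\frac{1-\kappa}{|x|}\,\mathrm I+\kappa\,\frac{x\otimes x}{|x|^3}\right),\qquad
\widehat G(\xi)=\frac{1}{\mu|\xi|}\left(\mathrm I-\kappa\,\frac{\xi\otimes\xi}{|\xi|^2}\right).
\end{equation}
A field $v$ is said to be \textit{free} near a point of $\Sigma$ if, in a ball centered at this point, it coincides with an element of $\cH$ and satisfies $\int_\Omega\Ae(v):\ee(w)=0$ for all $w\in\cH$ supported in the ball. Free fields have analytic tangential traces (Proposition~\ref{free}).

\begin{myLem}\label{local}
The following properties hold.
\begin{enumerate}
\item Let $z\in\cZ$ and $\chi\in C_c^\infty(\Sigma)$. Then $z_\tau-G*(\chi\sigma_\tau(z))$ is analytic in the interior of $\{\chi=1\}$, and each of its derivatives is locally bounded there by a constant times $\|z\|$.
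\item Let $K\subset\Sigma$ be compact, and let $\chi\in C_c^\infty(\cO)$ be equal to $1$ near $K$. For all $\theta\in\LL^2$ supported in $K$, the field $\cG\theta-\chi\,\cC\theta$ is free near every point of $K$, and
$$\|\cG\theta-\chi\,\cC\theta\|\leq C\|\theta\|_{\HH^{-2}(\R^2)} .$$
\item If $\theta\in\LL^\infty(\Sigma,\R^2)$, then $(F+\cG\theta)_\tau$ is continuous and belongs to $\HH^1_\loc(\Sigma,\R^2)$. If $(\theta_k)$ is bounded in $\LL^\infty$ and $F+\cG\theta_k$ converges in $\cH$, then the tangential traces converge locally uniformly on $\Sigma$.
\end{enumerate}
\end{myLem}

\begin{proof}
(i) The field $z-\cC(\chi\sigma_\tau(z))$ is free near the interior points of $\{\chi=1\}$, so Proposition~\ref{free} applies.

(ii) For $w\in\cH$, the quantity $\dual{\chi\,\cC\theta}{w}$ differs from $\int\Ae(\cC\theta):\ee(\chi w)=\dual{\cG\theta}{w}$ by integrals over the support of $\nabla\chi$. This set is at positive distance from $K$, and the kernel of $\cC$ is smooth away from the origin. Hence $\cC\theta$ and its gradient are bounded there by $C\|\theta\|_{\HH^{-2}}$, and both assertions follow.

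(iii) By (H2), the method of tangential difference quotients gives $F_\tau\in\HH^{3/2}_\loc(\Sigma,\R^2)$. By~\eqref{kernel}, $G*(\chi\theta)\in\HH^1_\loc$. Since $G\in\LL^1_\loc$, these convolutions are equicontinuous when $\theta$ stays bounded in $\LL^\infty$. We conclude with (i).
\end{proof}

\begin{myDefn}[Bang-bang threshold]
The \emph{slip zone} of $g\in\cU$ is the open set $\{u(g)_\tau\neq0\}\subset\Sigma$. We say that $g$ is \emph{bang-bang on its slip zone} if $g(x)\in\{g_-(x),g_+(x)\}$ for almost every $x$ in this set, and that $g$ is \emph{bang-bang} if this holds for almost every $x\in\Sigma$.
\end{myDefn}

\begin{myDefn}[Sensor]\label{defsensor}
A \emph{sensor} is an element $P\in\cH$ such that $P_\tau$ is real analytic on $\Sigma$. Its \emph{reading} is $\dual{P}{u(g)}$. A family of sensors is \emph{independent} if their tangential traces are linearly independent.
\end{myDefn}

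\begin{myRem}\label{examples}
Since $\dual{P}{\cG\theta}=\int_\Sigma P_\tau\cdot\theta$, the trace $P_\tau$ is the influence function of the measurement. If $P_\tau\equiv0$, the reading does not depend on $g$. The formula
$$
\dual{P}{w}=\int_\Omega k_1\cdot w+\int_\Omega k_2:\ee(w)+\int_\Sigma k_3\cdot w,\qquad\forall w\in\cH,
$$
defines a sensor if $k_1\in\LL^2$ is polynomial near $\Sigma$, $k_2\in\LL^2$ vanishes near $\Sigma$, and $k_3$ is polynomial. Indeed the tangential derivatives of $P$ of sufficiently high order are then free. In particular $\cG k$ is a sensor for every polynomial $k$. Since $(\cG k)_\tau=0$ implies $k=0$, there are arbitrarily large independent families.
\end{myRem}

\subsection{A unique continuation property}

Identify $x=re^{i\varphi}$ and $y=\rho e^{i\psi}$ with complex numbers. The entries of $G$ are linear combinations of the kernels $k_s(x):=(x/\bar x)^s/|x|$, with $s\in\{-1,0,1\}$. For $r<\rho$ the binomial series gives
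\begin{equation}\label{expansion}
k_s(x-y)=k_s(y)\Big(1-\frac xy\Big)^{s-\frac12}\Big(1-\frac{\bar x}{\bar y}\Big)^{-s-\frac12}
=\frac{e^{2is\psi}}{\rho}\sum_{j,l\geq0}b^s_{jl}\Big(\frac r\rho\Big)^{j+l}e^{i(j-l)(\varphi-\psi)},
\end{equation}
where
\begin{equation}\label{binom}
|b^s_{jl}|\leq C(1+j)^{-s-\frac12}(1+l)^{s-\frac12}\leq C\,\frac{(1+j+l)^{1/2}}{(1+\min(j,l))^{3/2}} .
\end{equation}
Collecting the terms with $j+l=n$, we get $G(x-y)=\sum_{n\geq0}G_n(x,y)$ for $|x|<|y|$. For each $y\neq0$, $G_n(\cdot,y)$ is a homogeneous polynomial of degree $n$, and for all $x\in\R^2$
\begin{equation}\label{Gn}
|G_n(x,y)|\leq C(1+n)^{1/2}|x|^n|y|^{-n-1}.
\end{equation}

For $t\geq1$ and $0<r\leq1$ set $W(r):=r^{-2t}e^{tr}$ and $N(r):=t(2-r)$. The weight $W$ is decreasing, and for $r,\rho\in(0,1]$ one has
\begin{equation}\label{weight}
\frac{W(r)}{W(\rho)}=\Big(\frac\rho r\Big)^{N(r)}\exp\Big(-t\int_r^\rho\frac{a-r}{a}\,\mathrm da\Big)\leq\Big(\frac\rho r\Big)^{N(r)}e^{-t(\rho-r)^2/2}.
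\end{equation}
We regard $W$ as a radial function, and we use the norm $\|v\|_*^2:=\int_{\DD_1}|v|^2|x|^{-1}\mathrm dx=\iint|v|^2\,\mathrm d\varphi\,\mathrm dr$.

\begin{myLem}\label{carleman}
There is a constant $C_0$, depending only on $\mu$ and $\kappa$, with the following property. Let $t\geq1$, and let $\sigma\in\LL^\infty(\DD_1,\R^2)$ satisfy $\sigma(y)=O(|y|^n)$ for every $n$. Then
$$
T\sigma(x):=\int_{\DD_1}\Big(G(x-y)-\sum_{n<N(|x|)}G_n(x,y)\Big)\sigma(y)\,\mathrm dy
$$
satisfies $\|W\,T\sigma\|_*\leq C_0\|W\sigma\|_*$.
\end{myLem}

\begin{proof}
The kernel of $T$ is the sum of $\one_{\rho<r}\,G(x-y)$ and of
\begin{equation}\label{second}
\one_{\rho>r}\sum_{n\geq N(r)}G_n(x,y)-\one_{\rho<r}\sum_{n<N(r)}G_n(x,y).
\end{equation}
For $\rho<r$ one has $r^{-1/2}W(r)\leq\rho^{-1/2}W(\rho)$. Since $G\in\LL^1_\loc$, Young's inequality bounds the first part.

For~\eqref{second} it suffices to treat each kernel $k_s$. By~\eqref{expansion}, the angular Fourier coefficient of order $d$ of the output depends only on the coefficient of order $d-2s$ of the input. It is obtained by integrating the latter, with respect to $\mathrm d\rho$, against $\pm2\pi\sum b^s_{jl}(r/\rho)^{j+l}$. The sum runs over the pairs with $j-l=d$ such that $n=j+l$ is selected in~\eqref{second}. Put $\delta:=|\rho-r|$, so that $\delta\leq|\log(\rho/r)|$. For these values of $n$, Inequality~\eqref{weight} gives
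$$
(1+n)^{1/2}\,\frac{W(r)}{W(\rho)}\Big(\frac r\rho\Big)^n\leq(1+n)^{1/2}e^{-|n-N(r)|\delta}e^{-t\delta^2/2}\leq\big(\sqrt{3t}+\delta^{-1/2}\big)e^{-t\delta^2/2},
$$
where we used $(1+n)^{1/2}\leq\sqrt{3t}+|n-N(r)|^{1/2}$. For fixed $d$, each value of $\min(j,l)$ occurs at most once. By~\eqref{binom}, the weighted radial kernel is thus bounded by $C(\sqrt t+\delta^{-1/2})e^{-t\delta^2/2}$. The integral of this function over $\delta\in(0,1)$ is bounded independently of $t$ and $d$. Young's inequality in $r$ and Parseval's identity in $\varphi$ conclude the proof.
\end{proof}

\begin{myLem}\label{sucp}
Let $\sigma\in\LL^2(\R^2,\R^2)$ have compact support, let $R$ be analytic near $0$, and set $p:=G*\sigma+R$. Assume that $|\sigma|\leq M|p|$ a.e.\ near $0$ for some constant $M$, and that $p=0$ a.e.\ on a set of density one at $0$. Then $p$ and $\sigma$ vanish near $0$.
\end{myLem}

\begin{proof}
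Since $G\in\LL^{4/3}_\loc$, the function $p$ is in $\LL^4$ near $0$. Then so is $\sigma$, hence $p$ is continuous and $\sigma$ is bounded near $0$. Replacing $p$ and $\sigma$ by $p(r_0\,\cdot)$ and $r_0\sigma(r_0\,\cdot)$ with $r_0$ small, we may assume that all this holds in $\DD_2$ and that $C_0M\leq1/2$. We move into $R$ the contribution of $\sigma$ outside $\DD_1$. If $r_0$ is small enough, Inequality~\eqref{Gn} then gives, in $\DD_1$,
$$
p(x)=\int_{\DD_1}G(x-y)\sigma(y)\,\mathrm dy+\sum_{n\geq0}R_n(x),\qquad |R_n(x)|\leq C(1+n)^{1/2}|x|^n,
$$
where $R_n$ is a homogeneous polynomial of degree $n$.

We first prove by induction that $p(x)=O(|x|^{n-1/2})$ for all $n\geq0$. This is clear for $n=0$. If it holds for $n$, it also holds for $\sigma$, so the homogeneous polynomials
$$
Q_k:=R_k+\int_{\DD_1}G_k(\cdot,y)\sigma(y)\,\mathrm dy,\qquad 0\leq k\leq n,
$$
are well defined. By~\eqref{Gn}, the kernel $G(x-y)-\sum_{k\leq n}G_k(x,y)$ is $O(|x|^{n+1}|y|^{-n-2})$ for $|y|\geq2|x|$, and $O(|x-y|^{-1}+|x|^n|y|^{-n-1})$ for $|y|\leq2|x|$. Integrating against $|y|^{n-1/2}$, we obtain
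$$
p=Q_0+\dots+Q_n+O(|x|^{n+1/2}).
$$
If some $Q_k$ were nonzero, the one of lowest degree would prevent $p$ from vanishing in a small open sector with vertex $0$. This contradicts the density assumption. Hence all the $Q_k$ vanish, and the induction is complete.

Since $Q_n=0$ for all $n$, we have $p=T\sigma+\sum_{n\geq N(|x|)}R_n$. For $r\leq1/2$ and $n\geq N(r)$, Inequality~\eqref{weight} gives $W(r)r^n\leq2^{-n}W(1/2)$. Lemma~\ref{carleman} therefore yields
$$
\|Wp\one_{\DD_{1/2}}\|_*\leq C_0\|W\sigma\|_*+CW(1/2)\leq\tfrac12\|Wp\one_{\DD_{1/2}}\|_*+C'W(1/2),
$$
with $C'$ independent of $t$. These norms are finite, so $\|Wp\one_{\DD_{1/2}}\|_*\leq2C'W(1/2)$. Letting $t\to+\infty$ gives $p=0$, and thus $\sigma=0$, in $\DD_{1/2}$.
\end{proof}

The nonlocality of $G$ now spreads the information to the whole face, including the parts where no equation is known. The argument is a variant of the classical one for Riesz potentials~\cite{RIE}.

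\begin{myProp}\label{ucp}
Let $P$ be a sensor, let $z\in\cZ$ and set $p:=P+z$. Assume that, on some open disk in $\Sigma$, $\sigma_\tau(z)$ is a function with $|\sigma_\tau(z)|\leq M|p_\tau|$, and that $p_\tau$ vanishes on a subset of positive measure of this disk. Then $z=0$ and $P_\tau\equiv0$.
\end{myProp}

\begin{proof}
Set $\sigma:=\sigma_\tau(z)$. By Lemma~\ref{local}(i) and Lemma~\ref{sucp}, applied at a density point, $p_\tau$ and $\sigma$ vanish on a small disk $D\Subset\Sigma$. Let $U\Subset\Sigma$ be a connected open set containing $D$, and let $\chi\in C_c^\infty(\Sigma)$ be equal to $1$ near $\overline U$. Then $p_\tau=G*(\chi\sigma)+R$ near $\overline U$, with $R$ analytic.

Let $(\varrho,R')$ be either $((1-\kappa)\,\mathrm{div}(\chi\sigma),\mathrm{div}R)$ or $(\mathrm{curl}(\chi\sigma),\mathrm{curl}R)$. By~\eqref{kernel}, both $\varrho$ and $(2\pi\mu|x|)^{-1}*\varrho+R'$ vanish on $D$. For small $\delta>0$, the function
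$$
V(x,x_3):=\Big(\frac{1}{2\pi\mu\sqrt{|\cdot|^2+x_3^2}}*\varrho\Big)(x)+\sum_{k\geq0}\frac{x_3^{2k}}{(2k)!}(-\Delta)^kR'(x)
$$
is harmonic in $U\times(0,\delta)$ and in $D\times(-\delta,\delta)$. It is even in $x_3$ and vanishes on $D\times\{0\}$, so it has zero Cauchy data there. Hence $V=0$ in $U\times(0,\delta)$. As $x_3\to0^+$, $\partial_3V$ tends to $-\varrho/\mu$ in the sense of distributions, so $\varrho=0$ in $U$. Since $\kappa\neq1$, the divergence and the curl of $\sigma$ vanish in $U$. Thus $\sigma$ is harmonic in $U$ and zero on $D$. As $U$ is arbitrary, $\sigma=0$ on $\Sigma$.

It follows that $\dual zw=0$ for every $w\in\cH$ that vanishes near the planar boundary $\partial\Sigma$. Such fields are dense in $\cH$. Indeed, the truncations $w\min(1,k/|w|)$ show that bounded fields are dense. Moreover $\partial\Sigma$ has finite length, hence zero capacity in $\R^3$ (see~\cite[Section~4.7]{EG}). So there are Lipschitz functions $0\leq\chi_k\leq1$, equal to $1$ near $\partial\Sigma$, that tend to $0$ in $\HH^1(\R^3)$, and $(1-\chi_k)w\to w$ for bounded $w\in\cH$. We conclude that $z=0$. Finally $P_\tau=p_\tau$ is analytic and vanishes on $D$, so $P_\tau\equiv0$.
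\end{proof}

\subsection{Steering the sensors with tangential forces}\label{secforces}

Until the end of Section~\ref{secmain}, we fix a threshold $g_0\in\cU$ that is not bang-bang on its slip zone, together with independent sensors $P_1,\dots,P_m$. We set $u_0:=u(g_0)$ and $\cP w:=(\dual{P_i}{w})_{1\leq i\leq m}$. On the slip zone we set $\lambda:=u_{0\tau}/|u_{0\tau}|$.

For some $\alpha>0$, the part of the slip zone where $g_-+\alpha\leq g_0\leq g_+-\alpha$ has positive measure. We place the origin at one of its density points in the slip zone, and we rotate the horizontal axes so that $\lambda(0)=(1,1)/\sqrt2$. We then choose $r>0$ such that $D:=\DD_{2r}$ has its closure in the slip zone and $\lambda_1\lambda_2\geq1/4$ on $D$. The set
$$
E:=\{x\in\DD_r\mid g_-(x)+\alpha\leq g_0(x)\leq g_+(x)-\alpha\}
$$
has positive measure. For a continuous field $q:\overline D\to\R^2$, let
$$
S(q):=\prox_{\Phi_{g_0}}\big(F+\cG(\one_Eq)\big)
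$$
be the displacement under the threshold $g_0$ and the additional force $q$ on $E$. This force is fictitious. It will be replaced by a variation of the threshold in Subsection~\ref{secosc}.

\begin{myProp}\label{forces}
There exist a finite-dimensional space $X$ of polynomial fields, endowed with the norm of $\LL^2(E,\R^2)$, and constants $c,t_1,C>0$ with the following property. For each $\eta\in(0,c]$ there is a continuous map $q_\eta:\{y\in\R^m\mid|y|\leq t_1\}\to X$ such that
$$
\|q_\eta(y)\|_X\leq|y|/c\qquad\text{and}\qquad\big|\cP\big(S(q_\eta(y))-u_0\big)-y\big|\leq C\sqrt\eta .
$$
\end{myProp}

\begin{proof}
Define $S_\eta(q)$ like $S(q)$, with $|w_\tau|$ replaced by $(|w_\tau|^2+\eta^2)^{1/2}$ in $\Phi_{g_0}$. Adding the variational inequalities gives
\begin{equation}\label{reg}
\|S_\eta(q)-S(q)\|^2\leq\eta\|g_0\|_{\LL^1(\Sigma)} .
\end{equation}
With $\sg_\eta(\xi):=\xi/(|\xi|^2+\eta^2)^{1/2}$, the field $v=S_\eta(q)$ solves $v+\cG(g_0\,\sg_\eta(v_\tau))=F+\cG(\one_Eq)$. Since traces are in $\LL^4$, the left-hand side is a $C^{1,1}$ function of $v\in\cH$. Its derivative is self-adjoint and bounded below by the identity. Hence $\Psi_\eta:=\cP S_\eta$ is of class $C^{1,1}$, and for $\ell\in\R^m$ one has
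\begin{equation}\label{adjoint}
\ell\cdot\Psi_\eta'(q)\tilde q=\int_Ep_\tau\cdot\tilde q,\qquad\text{where}\qquad p+\cG\big(g_0\,\sg_\eta'(v_\tau)p_\tau\big)=\sum_i\ell_iP_i .
\end{equation}
Moreover $\|p\|\leq\|\sum_i\ell_iP_i\|$.

Let $X_d$ be the space of polynomial fields of degree at most $d$. We claim that there are $d$ and $c>0$ such that, for $\Psi_\eta$ restricted to $X:=X_d$,
\begin{equation}\label{surj}
\|\Psi'_\eta(q)^*\ell\|_X\geq c|\ell|\qquad\text{for all $\ell\in\R^m$, $\eta\leq c$ and $q\in X$ with $\|q\|_{\LL^\infty(E)}\leq c$.}
\end{equation}
Otherwise, taking $d=k$ and $c=1/k$, we find $\eta_k$, $q_k$ and unit vectors $\ell_k$ that violate~\eqref{surj}. Let $v_k$ and $p_k$ be the corresponding fields in~\eqref{adjoint}. Up to a subsequence, $\ell_k\to\ell$ and $p_k\rightharpoonup p$ in $\cH$. Then $p=P+z$, with $P:=\sum_i\ell_iP_i$ and $z\in\cZ$. Furthermore $\int_Ep_\tau\cdot\tilde q=0$ for every polynomial $\tilde q$, so $p_\tau=0$ a.e.\ on $E$.

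By~\eqref{reg}, $v_k\to u_0$ in $\cH$. By Lemma~\ref{local}(iii), $v_{k\tau}\to u_{0\tau}$ uniformly on $D$. Since $|\sg'_\eta(\xi)|\leq1/|\xi|$, there is a constant $M$ such that, for large $k$, the forces $\sigma_k:=-g_0\,\sg'_{\eta_k}(v_{k\tau})p_{k\tau}$ satisfy $|\sigma_k|\leq M|p_{k\tau}|$ on $D$. Now $p_{k\tau}\to p_\tau$ in $\LL^2$, and $\sigma_k\to\sigma_\tau(z)$ in the sense of distributions. Hence $|\sigma_\tau(z)|\leq M|p_\tau|$ on $D$. Proposition~\ref{ucp} gives $P_\tau\equiv0$, which contradicts the independence of the sensors. This proves~\eqref{surj}.

Choose $t_1$ such that $\|q\|_X\leq t_1/c$ implies $\|q\|_{\LL^\infty(E)}<c$. By~\eqref{surj}, the right inverse $\Lambda:=\Psi_\eta'^*(\Psi'_\eta\Psi_\eta'^*)^{-1}$ is Lipschitz in $q$ and has norm at most $1/c$. For $|y|\leq t_1$, the solution to $\dot q=\Lambda(q)y$, $q(0)=0$, thus exists on $[0,1]$ and depends continuously on $y$. The value $q_\eta(y):=q(1)$ satisfies $\|q_\eta(y)\|_X\leq|y|/c$ and $\Psi_\eta(q_\eta(y))=\Psi_\eta(0)+y$. We conclude with~\eqref{reg}.
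\end{proof}

\subsection{Sensitivity with respect to oscillating thresholds}\label{secosc}

Assume that $\kappa\neq0$. Then the function
$$
\gamma:=\frac{\kappa\,\lambda_1\lambda_2}{4\pi\mu\,|u_{0\tau}|}
$$
is continuous and does not vanish on $\overline D$. Given a continuous field $q$ on $\overline D$, we define two amplitudes
$$
a_1:=\one_E\sqrt{\max(q\cdot\lambda^\perp/\gamma,0)},\qquad a_2:=\one_E\sqrt{\max(-q\cdot\lambda^\perp/\gamma,0)},
$$
so that
\begin{equation}\label{amplitudes}
\gamma(a_1^2-a_2^2)=\one_E\,q\cdot\lambda^\perp .
\end{equation}
For $0<\eps\leq1$ let $c_j(x):=\cos(2\pi x_j/\eps)$, and call \textit{cells} the squares $\eps(k+[0,1)^2)$, $k\in\mathbb Z^2$. For each cell $Y$ with $|E\cap Y|>0$, we define $\zeta_\eps$ on $E\cap Y$ as $a_1c_1+a_2c_2$ minus its mean value over $E\cap Y$. Elsewhere we set $\zeta_\eps:=0$. The perturbed threshold is
$$
g_\eps[q]:=g_0+\zeta_\eps-\eps\,\one_E\,q\cdot\lambda .
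$$
It equals $g_0$ outside $E$, it depends continuously on $q$ for the uniform norms, and
\begin{equation}\label{size}
\|g_\eps[q]-g_0\|_{\LL^\infty}\leq C\big(\|q\|_{\LL^\infty(E)}^{1/2}+\|q\|_{\LL^\infty(E)}\big),
\end{equation}
with $C$ independent of $\eps$. In particular $g_\eps[q]\in\cU$ when the right-hand side is at most $\alpha$. The next result says that, for a sensor, the threshold $g_\eps[q]$ acts as the force $\eps q$.

\begin{myProp}\label{osc}
Let $Q$ be a compact subset of $C^0(\overline D,\R^2)$ on which the right-hand side of~\eqref{size} is at most $\alpha$. Then, as $\eps\to0^+$ and uniformly in $q\in Q$,
$$
\cP\big(u(g_\eps[q])-S(\eps q)\big)=o(\eps)\qquad\text{and}\qquad\big\|\big(u(g_\eps[q])-u_0\big)_\tau\big\|_{\LL^2(\Sigma)}=O(\eps).
$$
\end{myProp}

\begin{proof}
By compactness it suffices to consider a sequence $\eps\to0$ and fields $q_\eps\to q$ in $Q$. Below, $\zeta_\eps$ and $g_\eps$ are built from $q_\eps$, while $a_1$ and $a_2$ are the amplitudes of the limit $q$. The amplitudes of $q_\eps$ converge uniformly to them. We set $\theta_\eps:=\zeta_\eps\lambda$, and we denote by $\Pi_\eps$ the operator of averaging over each cell.

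\medskip
\textit{Step 1: cell averages.} If $a\in\LL^2(\R^2)$ and $\psi$ is bounded and $\mathbb Z^2$-periodic with zero mean, then
\begin{equation}\label{twoscale}
\Pi_\eps\big(a\,\psi(\cdot/\eps)\big)=\Pi_\eps\big((a-\Pi_\eps a)\,\psi(\cdot/\eps)\big)\longrightarrow0\quad\text{in }\LL^2 .
\end{equation}
The correction subtracted in the definition of $\zeta_\eps$ is uniformly bounded. Its $\LL^1$-norm is that of the cell average of the uncorrected function, which tends to $0$ by~\eqref{twoscale}. Hence
\begin{equation}\label{zeta}
\zeta_\eps\text{ is bounded in }\LL^\infty,\qquad\Pi_\eps\zeta_\eps=0,\qquad\zeta_\eps-a_1c_1-a_2c_2\to0\text{ in }\LL^2 .
\end{equation}
Next we claim that $\|\Pi_\eps(\zeta_\eps\varphi)\|_{\LL^2}=o(\eps)$ for every $\varphi\in\HH^1(\R^2)$. Since $\Pi_\eps\zeta_\eps=0$, Poincar\'e's inequality bounds this norm by $C\eps\|\nabla\varphi\|_{\LL^2}$. By density we may thus take $\varphi\in C_c^\infty$. On a cell with center $x_Y$,
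$$
\Pi_\eps(\zeta_\eps\varphi)=\eps\,\nabla\varphi(x_Y)\cdot\Pi_\eps\Big(\zeta_\eps\,\frac{x-x_Y}{\eps}\Big)+O(\eps^2).
$$
Each $c_j$ is even with respect to $x_Y$, so $c_j\,(x-x_Y)/\eps$ is periodic with zero mean. The claim follows from~\eqref{twoscale} and~\eqref{zeta}. By Lemma~\ref{local}(iii), $\lambda$ coincides on $\DD_r$ with an element of $\HH^1(\R^2,\R^2)$. Therefore $\|\Pi_\eps\theta_\eps\|_{\LL^2}=o(\eps)$.

\medskip
\textit{Step 2: the elastic response to the oscillation.} Let $(e_1,e_2)$ be the canonical basis of $\R^2$, and let $\widehat G_j:=\widehat G(2\pi e_j)=(2\pi\mu)^{-1}(\mathrm I-\kappa\,e_j\otimes e_j)$. We show that
\begin{equation}\label{response}
\|\theta_\eps\|_{\HH^{-2}}=o(\eps),\qquad\eps^{-1}G*\theta_\eps-\sum_ja_jc_j\widehat G_j\lambda\longrightarrow0\quad\text{in }\LL^2_\loc(\R^2).
\end{equation}
Given $\delta>0$, choose $b_j\in C_c^\infty(D,\R^2)$ with $\|b_j-a_j\lambda\|_{\LL^2}\leq\delta$, and set $d_\eps:=\theta_\eps-\sum_jb_jc_j$. The moments of order $0$ and $1$ of $c_j$ vanish on each cell, so $\Pi_\eps(b_jc_j)=O(\eps^2)$. Poincar\'e's inequality, in dual form, and Step~1 give
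$$
\|d_\eps\|_{\HH^{-1}}\leq C\eps\|d_\eps\|_{\LL^2}+\|\Pi_\eps d_\eps\|_{\LL^2}\leq C\eps\delta+o(\eps).
$$
By~\eqref{kernel}, a bound of the same form holds for $G*d_\eps$ in $\LL^2_\loc$. On the other hand $\|b_jc_j\|_{\HH^{-2}}=O(\eps^2)$. Finally, Fourier inversion gives
$$
G*(b_je^{ik\cdot x})=\frac{e^{ik\cdot x}}{(2\pi)^2}\int_{\R^2}\widehat G(k+\xi)\,\widehat b_j(\xi)\,e^{ix\cdot\xi}\,\mathrm d\xi .
$$
Take $k=\pm2\pi e_j/\eps$. Since $\widehat G$ is locally integrable and homogeneous of degree $-1$, and $\widehat b_j$ decays rapidly, we get $G*(b_jc_j)=\eps c_j\widehat G_jb_j+o(\eps)$ uniformly. As $\delta$ is arbitrary, \eqref{response} follows.

Now fix $\chi\in C_c^\infty(\cO)$, equal to $1$ near $\overline{\DD_r}$ and zero on $\Sigma\setminus D$, and set $w_\eps:=-\chi\,\cC\theta_\eps$. By~\eqref{response} and Lemma~\ref{local}(ii),
\begin{equation}\label{corrector}
\|w_\eps+\cG\theta_\eps\|=o(\eps),\qquad\eps^{-1}w_{\eps\tau}+\sum_ja_jc_j\widehat G_j\lambda\longrightarrow0\quad\text{in }\LL^2(\Sigma).
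\end{equation}
The functions $G*\theta_\eps$ are equicontinuous, so $w_{\eps\tau}\to0$ uniformly. Since the $P_{i\tau}$ are smooth, we also have $\dual{P_i}{\cG\theta_\eps}=\int P_{i\tau}\cdot\theta_\eps=o(\eps)$. Hence $\cP w_\eps=o(\eps)$.

\medskip
\textit{Step 3: the nonlinear problem.} Let $v_\eps:=S(\eps q_\eps)$, so that $\|v_\eps-u_0\|=O(\eps)$. In view of Step~2, both assertions follow once we prove that
\begin{equation}\label{goal}
\|u(g_\eps)-v_\eps-w_\eps\|=o(\eps).
\end{equation}
By~\eqref{state}, $v_\eps=F+\cG(\eps\one_Eq_\eps-g_0\lambda_\eps)$ for a direction field $\lambda_\eps$ of $v_\eps$. By Lemma~\ref{local}(iii), $v_{\eps\tau}\to u_{0\tau}$ uniformly on $D$. For small $\eps$, we thus obtain a direction field $\tilde\lambda_\eps$ of $v_\eps+w_\eps$ by normalizing $(v_\eps+w_\eps)_\tau$ on $D$ and by keeping $\lambda_\eps$ outside $D$. By~\eqref{corrector},
$$
v_\eps+w_\eps=F-\cG(g_\eps\tilde\lambda_\eps)+\eps\,\cG\rho_\eps+o(\eps)\quad\text{in }\cH,
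$$
where the residual $\rho_\eps$ vanishes outside $D$ and is given on $D$ by
\begin{equation}\label{residual}
\rho_\eps=\one_E\big(q_\eps-(q_\eps\cdot\lambda)\tilde\lambda_\eps\big)+(g_0+\zeta_\eps)\,\frac{\tilde\lambda_\eps-\lambda_\eps}{\eps}+\zeta_\eps\,\frac{\lambda_\eps-\lambda}{\eps}.
\end{equation}
By~\eqref{state} and the $1$-Lipschitz property of $\prox_{\Phi_{g_\eps}}$, the left-hand side of~\eqref{goal} is at most $\eps\|\cG\rho_\eps\|+o(\eps)$. Since $\cG$ is compact, it remains to show that $\rho_\eps\rightharpoonup0$ weakly in $\LL^2$.

The derivative of $\xi\mapsto\xi/|\xi|$ at $u_{0\tau}$ is $L:=|u_{0\tau}|^{-1}\lambda^\perp\otimes\lambda^\perp$. On $D$ we therefore have
$$
\tilde\lambda_\eps-\lambda_\eps=(L+o(1))\,w_{\eps\tau},\qquad\lambda_\eps-\lambda=(L+o(1))\,(v_\eps-u_0)_\tau,
$$
where the terms $o(1)$ are uniform. The first term of~\eqref{residual} converges uniformly to $\one_E(q\cdot\lambda^\perp)\lambda^\perp$. The third one converges weakly to $0$, because $\eps^{-1}(v_\eps-u_0)_\tau$ is relatively compact in $\LL^2$ and $\zeta_\eps\to0$ weakly-$*$ in $\LL^\infty$. For the second one, note that
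$$
L\widehat G_j\lambda=-\frac{\kappa\,(\lambda^\perp\cdot e_j)(\lambda\cdot e_j)}{2\pi\mu|u_{0\tau}|}\,\lambda^\perp,\qquad\text{that is,}\qquad L\widehat G_1\lambda=2\gamma\lambda^\perp,\quad L\widehat G_2\lambda=-2\gamma\lambda^\perp .
$$
By~\eqref{zeta} and~\eqref{corrector}, the second term equals
$$
-2\gamma\,(g_0+a_1c_1+a_2c_2)(a_1c_1-a_2c_2)\,\lambda^\perp
$$
up to an error that tends to $0$ in $\LL^2$. Weakly-$*$, $c_j\to0$, $c_1c_2\to0$ and $c_j^2\to1/2$. So this term converges weakly to $-\gamma(a_1^2-a_2^2)\lambda^\perp$, which cancels the limit of the first term by~\eqref{amplitudes}.
\end{proof}

\subsection{Local controllability by the friction threshold}

The two previous propositions combine to give the main theorem.

\begin{myTheorem}\label{main}
Assume {\rm(H1)}, {\rm(H2)} and $\kappa\neq0$. Let $g_0\in\cU$ be a threshold that is not bang-bang on its slip zone, and let $P_1,\dots,P_m$ be independent sensors. Then, for every $\delta>0$, there exist $t_0,C>0$ with the following property. For each $y\in\R^m$ with $|y|\leq t_0$, there is $g_y\in\cU$ such that $\|g_y-g_0\|_{\LL^\infty(\Sigma)}\leq\delta$,
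$$
\dual{P_i}{u(g_y)-u(g_0)}=y_i\quad(1\leq i\leq m),\qquad\text{and}\qquad\big\|\big(u(g_y)-u(g_0)\big)_\tau\big\|_{\LL^2(\Sigma)}\leq C|y| .
$$
\end{myTheorem}

\begin{proof}
Let $X$, $c$, $t_1$ and $q_\eta$ be given by Proposition~\ref{forces}. Choose $\varrho\in(0,t_1/c]$ so small that the right-hand side of~\eqref{size} is at most $\min(\alpha,\delta)$ on the compact set $Q:=\{q\in X\mid\|q\|_X\leq\varrho\}$. For small $\eps$, take $\eta:=\eps^3$ and define, on the ball $|\xi|\leq c\varrho\eps$ of $\R^m$, the continuous map
$$
\Theta_\eps(\xi):=\cP\Big(u\big(g_\eps[\,q_\eta(\xi)/\eps\,]\big)-u_0\Big).
$$
Note that $q_\eta(\xi)/\eps\in Q$. By Propositions~\ref{forces} and~\ref{osc}, $\Theta_\eps(\xi)-\xi=o(\eps)$ uniformly. Hence $|\Theta_\eps(\xi)-\xi|\leq c\varrho\eps/2$ for all sufficiently small $\eps$.

For $y=0$ we take $g_0$ itself. For a small $y\neq0$ we take $\eps:=2|y|/(c\varrho)$. The map $\xi\mapsto y+\xi-\Theta_\eps(\xi)$ sends the ball into itself, so it has a fixed point $\xi$ by Brouwer's theorem. Then $\Theta_\eps(\xi)=y$, and $g_y:=g_\eps[q_\eta(\xi)/\eps]$ has the required readings. The last estimate comes from Proposition~\ref{osc}.
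\end{proof}

\section{Application to optimal control}\label{secapp}

We keep Assumptions (H1) and (H2). Given $J:\cH\to\R$, we consider the problem
\begin{equation}\label{ocp}
\underset{g\in\cU}{\mathrm{minimize}}\ J(u(g)).
\end{equation}
By Proposition~\ref{basic}, it has a solution whenever $J$ is lower semicontinuous. Local minimizers are understood in the sense of the $\LL^\infty$-norm. They include the local minimizers for any $\LL^p$-norm.

\subsection{An exact bang-bang principle}

\begin{myTheorem}\label{lasalle}
Assume that $\kappa\neq0$, and let $P_1,\dots,P_m$ be sensors. For every $g\in\cU$ there is a bang-bang threshold $g^*\in\cU$ such that $\dual{P_i}{u(g^*)}=\dual{P_i}{u(g)}$ for all $i$.
\end{myTheorem}

\begin{proof}
A combination of sensors with zero tangential trace has a constant reading, so we may assume that the family is independent. By Remark~\ref{examples} we can add a sensor $P_0$ and keep it independent. By Proposition~\ref{basic}, the reading of $P_0$ attains its minimum, at some $g^*$, over the thresholds that give the same readings of $P_1,\dots,P_m$ as $g$. If $g^*$ were not bang-bang on its slip zone, Theorem~\ref{main} would allow us to decrease the reading of $P_0$ and keep the other ones. So it is, and we replace it by $g_+$ outside its slip zone.
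\end{proof}

Consequently, if the cost and any additional state constraints involve only finitely many sensors, the problem has a bang-bang solution as soon as it has a solution.

\subsection{Bang-bang property of the optimal thresholds}

\begin{myTheorem}\label{bangbang}
Assume that $\kappa\neq0$. Let $g_0$ be a local minimizer of~\eqref{ocp} and let $u_0:=u(g_0)$. Assume that there exist a sensor $P$ with $P_\tau\not\equiv0$, and a compact linear operator $K$ from $\cZ$ to a Hilbert space, such that
\begin{equation}\label{HJ}
J(u_0+z)\leq J(u_0)+\dual Pz+\|Kz\|^2\qquad\text{for all $z\in\cZ$ close to $0$.}
\end{equation}
Then $g_0$ is bang-bang on its slip zone.
\end{myTheorem}

\begin{proof}
Suppose that it is not, and fix $\delta>0$. For small $t>0$, Theorem~\ref{main} gives a threshold $g\in\cU$ within distance $\delta$ of $g_0$, such that $z_t:=u(g)-u_0\in\cZ$ satisfies $\dual P{z_t}=-t$ and $\|z_{t\tau}\|_{\LL^2}=O(t)$. By~\eqref{monot}, $\|z_t\|^2=O(t)$. Moreover $\dual{z_t}{\cG\theta}=O(t)$ for each $\theta$. Hence $t^{-1/2}z_t\rightharpoonup0$ in $\cZ$, and so $\|Kz_t\|^2=o(t)$. Then $J(u(g))\leq J(u_0)-t+o(t)$. Since $\delta$ is arbitrary, this contradicts local minimality.
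\end{proof}

\begin{myCor}\label{costs}
Assume that $\kappa\neq0$.
\begin{enumerate}
\item Let $J=\dual P\cdot$, where $P$ is a sensor. Unless $J\circ u$ is constant, every local minimizer is bang-bang on its slip zone.
\item Let $\omega\subset\Omega$ be a measurable set at positive distance from $\Sigma$. Let $J(w)=\frac12\|w-u_d\|^2_{\LL^2(\omega)}$ or $J(w)=\frac12\|\Ae(w)-\sigma_d\|^2_{\LL^2(\omega)}$, with a target in $\LL^2(\omega)$. Every local minimizer is bang-bang on its slip zone, unless its displacement minimizes $J$ over the whole affine space $F+\cZ$.
\item Let $J(w)=\frac12\|w-u_d\|^2_{\LL^2(\Omega)}$. For all $u_d$ in a dense $G_\delta$ subset of $\LL^2(\Omega,\R^3)$, every global minimizer is bang-bang on its slip zone.
\end{enumerate}
\end{myCor}

The exception in (ii) means that no tangential force on $\Sigma$, of any size, could lower the cost. It cannot be dropped, since every threshold is optimal for the target that it produces.

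\begin{proof}
(i) Apply Theorem~\ref{bangbang} with $K=0$, and use Remark~\ref{examples}.

(ii) The gradient $P$ of $J$ at $u_0$ is a sensor by Remark~\ref{examples}. If $P_\tau\equiv0$, then $P\perp\cZ$, and $u_0$ minimizes the convex function $J$ over $F+\cZ$. Otherwise~\eqref{HJ} holds with $Kz=z|_\omega$ or $Kz=\Ae(z)|_\omega$. The first operator is compact by Rellich's theorem. For the second one, take a smooth function $\chi$ equal to $1$ on $\omega$ and to $0$ on $\Sigma$. For $z\in\cZ$ we have $\dual z{\chi^2z}=0$, hence $\|\chi\ee(z)\|_{\LL^2(\Omega)}\leq C\|z\|_{\LL^2(\Omega)}$, which gives the compactness.

(iii) Set $\Delta(g):=\int_\Sigma|u(g)_\tau|(g-g_-)(g_+-g)$. This quantity vanishes exactly when $g$ is bang-bang on its slip zone. By Proposition~\ref{basic} and by concavity, it is sequentially weak-$*$ upper semicontinuous. Hence, for each $n\geq1$, the targets that have a global minimizer with $\Delta\geq1/n$ form a closed set. The good targets thus form a $G_\delta$ set, and it remains to prove that they are dense.

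Let $\pi$ be the $\LL^2(\Omega)$-projection onto the $\LL^2$-closure of $F+\cZ$. This affine space has infinite dimension and $u(\cU)$ is compact, so $\pi^{-1}(u(\cU))$ has empty interior. Take $u_d$ outside this set. Let $\omega_k:=\{x\in\Omega\mid\mathrm{dist}(x,\Sigma)>1/k\}$, and let $g_k$ minimize $\|u(g)-u_d\|_{\LL^2(\omega_k)}$ over $\cU$. Define $u_d^k:=u_d$ on $\omega_k$ and $u^k_d:=u(g_k)$ elsewhere. Then $u_d^k\to u_d$, by compactness of $u(\cU)$. Any global minimizer $\tilde g_k$ for the target $u_d^k$ on $\Omega$ also minimizes $\|u(g)-u_d\|_{\LL^2(\omega_k)}$. Suppose that $\Delta(\tilde g_k)>0$ for infinitely many $k$. For these $k$, (ii) gives $\int_{\omega_k}(u(\tilde g_k)-u_d)\cdot z=0$ for all $z\in\cZ$. Passing to the limit along a subsequence yields $\pi(u_d)\in u(\cU)$, a contradiction. So $u_d^k$ is a good target for large $k$.
\end{proof}

\begin{myRem}\label{energy}
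The cost studied in~\cite{BCJ} is $\frac12\|u(g)\|^2+\frac\beta2\|g\|^2_{\LL^2}$, with $\beta>0$. It is not covered by Theorem~\ref{bangbang}, but it can be treated directly. Since $\dual F{u(g)}=\|u(g)\|^2+\Phi_g(u(g))$, we have
$$
\tfrac12\|u(g)\|^2=\max_{w\in\cH}\Big(\dual Fw-\tfrac12\|w\|^2-\int_\Sigma g|w_\tau|\Big).
$$
This is a convex function of $g$, and its subgradient $-|u(g)_\tau|$ depends continuously on $g$. That cost is therefore strictly convex in $g$, and its unique minimizer satisfies $g=\min(g_+,\max(g_-,|u(g)_\tau|/\beta))$.
\end{myRem}

\subsection{The role of Poisson's ratio}

The condition $\kappa\neq0$ always holds in model (B). In model (N) it cannot be removed from Theorem~\ref{bangbang}.

\begin{myTheorem}\label{sharp}
Consider model {\rm(N)} with $\nu=0$. Assume that $F_\tau$ is analytic on $\Sigma$ and that $g_+$ vanishes outside a compact subset of $\Sigma$. Let $g_0\in\cU$ be any threshold that is not bang-bang on its slip zone, and let $u_0:=u(g_0)$. Then there exist a sensor $P$ with $P_\tau\not\equiv0$ and a constant $C>0$ such that $g_0$ is a global minimizer for the convex cost
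$$
J(w):=\dual Pw+C\|w-u_0\|^2_{\LL^2(\Omega)},
$$
which satisfies~\eqref{HJ}. Every global minimizer has the displacement $u_0$ and coincides with $g_0$ on the slip zone.
\end{myTheorem}

\begin{proof}
Here $G=(2\pi\mu|x|)^{-1}\mathrm I$ commutes with the rotation $\xi\mapsto\xi^\perp$. For $w\in\cH$ set $w^\perp:=(-w_2,w_1,0)\in\cH$. Write $u_0=F-\cG\theta_0$ as in~\eqref{state}, and define
$$
P:=u_0^\perp+\cG(\theta_0^\perp).
$$
In $P_\tau=F_\tau^\perp-(\cG\theta_0)_\tau^\perp+(\cG\theta_0^\perp)_\tau$, the two convolutions with $G$ cancel. So $P$ is a sensor by Lemma~\ref{local}(i). Moreover $\int_\Sigma P_\tau\cdot\theta_0^\perp=\int_\Sigma g_0|u_{0\tau}|+\|\cG\theta_0^\perp\|^2>0$, so $P_\tau\not\equiv0$.

Let $g\in\cU$. Write $u(g)=F-\cG\theta$ as in~\eqref{state} and set $d:=\theta-\theta_0$, so that $u(g)-u_0=-\cG d$. The friction force is parallel to the slip, hence $u(g)_\tau^\perp\cdot\theta=0$ and $u_{0\tau}^\perp\cdot\theta_0=0$. Expanding the first identity and using the symmetry of $\theta\mapsto(\cG\theta)_\tau$, we get
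$$
\dual P{u(g)-u_0}=-\int_\Sigma P_\tau\cdot d=-\int_\Sigma(\cG d)_\tau^\perp\cdot d .
$$
Since $G$ is scalar and even, $\int(G*d)^\perp\cdot d=0$. By Lemma~\ref{local}(ii) and Proposition~\ref{free}, the $C^2$-norm of $(\cG d)_\tau-G*d$ near the support of $g_+$ is at most $C_1\|d\|_{\HH^{-2}}$. Hence
$$
|\dual P{u(g)-u_0}|\leq C_2\|d\|_{\HH^{-2}}^2 .
$$

Now let $k\in C_c^\infty(\R^2,\R^2)$ and set $w:=\chi_1(x_1,x_2)\chi_2(x_3)\,(k(x_1,x_2),0)$. Here the cutoff functions $\chi_1$ and $\chi_2$ equal $1$ near the support of $g_+$ and near $0$ respectively, and their product is supported in $\cO$. Since $\nu=0$, we have $\Ae(w)=2\mu\,\ee(w)$, and so $\Ae(w)\nn=0$ on $\Sigma$. Thus
$$
\int_\Sigma d\cdot k=\dual{\cG d}w=-\int_\Omega\cG d\cdot\mathrm{div}(\Ae(w)),
$$
which gives $\|d\|_{\HH^{-2}}\leq C_3\|u(g)-u_0\|_{\LL^2(\Omega)}$. For $C:=C_2C_3^2+1$ we obtain
$$
J(u(g))\geq J(u_0)+\|u(g)-u_0\|_{\LL^2(\Omega)}^2 .
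$$
Finally, if $u(g)=u_0$, then $\theta=\theta_0$, and $g=|\theta|=g_0$ on the slip zone.
\end{proof}

\subsection{An example of symmetry breaking}

Let $\Omega:=\DD_1\times(0,1)$ be a homogeneous isotropic cylinder with $\kappa\neq0$, clamped on its top face and rubbing on its bottom face $\Sigma$. It is twisted by $f(x):=(-x_2,x_1,0)$, with $h=0$. The bounds are constants with $0\leq g_-<g_+<1/2$. Complete sticking would give $u=\frac{x_3(1-x_3)}{2\mu}f$, whose shear stress on $\Sigma$ has norm $|x|/2$. So every admissible threshold has a nonempty slip zone.

We wish to turn the twist into a contraction of the face, that is, to minimize the reading $J(w):=\int_\Sigma x\cdot w_\tau$. Let $\mathrm R$ be the reflection in a plane containing the axis. Then $f\circ\mathrm R=-\mathrm Rf$, hence $u(g\circ\mathrm R)=-\mathrm R\,u(g)\circ\mathrm R$ and
$$
J(u(g\circ\mathrm R))=-J(u(g)).
$$
Thus the cost is zero for every threshold with a mirror symmetry. At a radial threshold, the gradient of $J\circ u$, if it exists, is radial and odd under $\mathrm R$, and hence zero. Nevertheless Theorem~\ref{main}, applied to the constant $(g_-+g_+)/2$, shows that the minimum is negative. Every optimal threshold therefore has no mirror symmetry, and it is bang-bang on its slip zone by Corollary~\ref{costs}(i).

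\appendix

\section{Reminders on the elastic half-space}\label{app}

In this appendix $\mathrm A$ is the constant isotropic tensor of (H1), $\R^3_+:=\{x_3>0\}$, and traces are taken on $\{x_3=0\}$.

\begin{myProp}\label{half}
In each model there is a matrix kernel, smooth on $\overline{\R^3_+}\setminus\{0\}$ and homogeneous of degree $-1$, with the following properties. Let $\theta\in\HH^{-1/2}(\R^2,\R^2)$ be supported in a fixed compact set, and let $\cC\theta$ be its convolution with the kernel in the horizontal variables. Then $\cC\theta$ belongs to $\HH^1$ of every half-ball, with continuous dependence on $\theta$, and
$$
\int_{\R^3_+}\Ae(\cC\theta):\ee(w)=\dual\theta{w_\tau}_{\HH^{-1/2}\times\HH^{1/2}}
$$
for all $w\in\HH^1(\R^3_+,\R^3)$ with bounded support. In model {\rm(B)}, $(\cC\theta)_\nn=0$ and the identity is restricted to $w_\nn=0$. The tangential trace of $\cC\theta$ is $G*\theta$, with $G$ given by~\eqref{kernel}.
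\end{myProp}

In model (N) the kernel is Cerruti's solution. In model (B) it is twice Kelvin's solution for a horizontal force, as one sees by reflection. Both can be found in~\cite[\S8]{LL}.

\begin{myProp}\label{free}
Let $v$ be free in a half-ball $B_r^+$. Then $v_\tau$ is real analytic on the concentric disk of radius $r/2$. For each $k$, its $C^k$-norm on this disk is at most $C_{k,r}\|v\|_{\HH^1(B_r^+)}$.
\end{myProp}

\begin{proof}
Testing with $\chi^2v$, for a cutoff function $\chi$, and using Korn's inequality gives $\|\nabla v\|_{\LL^2(B_s^+)}\leq C(s'-s)^{-1}\|v\|_{\LL^2(B^+_{s'})}$ for $s<s'\leq r$. Tangential difference quotients of $v$ are free, hence so are its tangential derivatives. Iterating over equally spaced radii, we bound the tangential derivatives of order $k\geq1$ in $\HH^1(B^+_{3r/4})$ by $(C_rk)^{k+1}\|v\|_{\HH^1(B_r^+)}$. The trace theorem and the Sobolev embedding conclude the proof.
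\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Y.~L. Sachkov. \textit{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{ACF} A.~Amassad, D.~Chenais, and C.~Fabre. Optimal control of an elastic contact problem involving Tresca friction law. \textit{Nonlinear Anal.}, 48:1107--1135, 2002.

\bibitem{ADDS} A.~Aymard, E.~Delplanque, D.~Dalmas, and J.~Scheibert. Designing metainterfaces with specified friction laws. \textit{Science}, 383:200--204, 2024.

\bibitem{BS} A.~Banerjee and S.~Senapati. Extension problem for the fractional parabolic Lam\'e operator and unique continuation. arXiv:2208.11598.

\bibitem{BV} M.~Z. Bazant and O.~I. Vinogradova. Tensorial hydrodynamic slip. \textit{J. Fluid Mech.}, 613:125--134, 2008.

\bibitem{BCJ} L.~Bourdin, F.~Caubet, and A.~Jacob de Cordemoy. Sensitivity analysis and optimal control for a friction problem in the linear elastic model. arXiv:2410.22356.

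\bibitem{CW} C.~Christof and G.~Wachsmuth. On the non-polyhedricity of sets with upper and lower bounds in dual spaces. arXiv:1711.02588.

\bibitem{DL} G.~Duvaut and J.-L. Lions. \textit{Inequalities in Mechanics and Physics}. Springer, 1976.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \textit{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FF} M.~M. Fall and V.~Felli. Unique continuation property and local asymptotics of solutions to fractional elliptic equations. \textit{Comm. Partial Differential Equations}, 39:354--397, 2014.

\bibitem{GRSU} T.~Ghosh, A.~R\"uland, M.~Salo, and G.~Uhlmann. Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement. \textit{J. Funct. Anal.}, 279:108505, 2020.

\bibitem{GOH} B.~S. Goh. Necessary conditions for singular extremals involving multiple control variables. \textit{SIAM J. Control}, 4:716--731, 1966.

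\bibitem{HL} H.~Hermes and J.~P. LaSalle. \textit{Functional Analysis and Time Optimal Control}. Academic Press, 1969.

\bibitem{KT} H.~Koch and D.~Tataru. Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients. \textit{Comm. Pure Appl. Math.}, 54:339--360, 2001.

\bibitem{LL} L.~D. Landau and E.~M. Lifshitz. \textit{Theory of Elasticity}. Pergamon, third edition, 1986.

\bibitem{MAZ} I.~Mazari. The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions. arXiv:2111.04796.

\bibitem{MNP} I.~Mazari, G.~Nadin, and Y.~Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. \textit{Comm. Partial Differential Equations}, 47:797--828, 2022.

\bibitem{MP} I.~Mazari and Y.~Privat. Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients. arXiv:2110.05930.

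\bibitem{RIE} M.~Riesz. Int\'egrales de Riemann--Liouville et potentiels. \textit{Acta Sci. Math. (Szeged)}, 9:1--42, 1938.

\bibitem{SAW} E.~T. Sawyer. Unique continuation for Schr\"odinger operators in dimension three or less. \textit{Ann. Inst. Fourier}, 34(3):189--200, 1984.

\bibitem{SOK} J.~Soko{\l}owski. Sensitivity analysis of contact problems with prescribed friction. \textit{Appl. Math. Optim.}, 18:99--117, 1988.

\bibitem{WAR} J.~Warga. Derivate containers, inverse functions, and controllability. In \textit{Calculus of Variations and Control Theory}. Academic Press, 1976.

\end{thebibliography}

\end{document}
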